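# Controlled Diffusions with Shared Sensors and Signaling: Optimal Relaxed Policies, Uniform Discrete-Time Approximations, and Their Failure under Dependent Initial Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon teams in continuous time in which each agent reads an arbitrary subset of finitely many sensors with independent Brownian noises. The actions may enter the sensor drifts, so that agents can signal. They may also enter the possibly degenerate diffusion coefficient of the hidden state. We assume bounded Lipschitz coefficients, compact action sets, a bounded initial state and independent initial data.

We show that the team problem has the same value as a convex problem without information constraints, posed on an exchangeable array of copies of the system, and that this problem has a minimizer. It follows that the loss from sampling tends to zero uniformly over a Lipschitz class and over all such initial data. No explicit rate is obtained. For finite action sets, computable coefficients and a deterministic initial state, an algorithm returns a sampled policy together with a certificate of its $\varepsilon$-optimality.

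Independence cannot be dropped. For a fixed system with two agents and one common sensor, dependent initial data make the convergence arbitrarily slow. For one computable initial law, all discrete-time values are computable and the continuous-time value is not.

## 1. Introduction

This paper asks when a decentralized control problem in continuous time can be solved, to a guaranteed accuracy, through discrete-time models. We allow every pattern of sensor sharing among the agents, and we allow signaling through the shared sensors.

For a single, fully informed controller the question is well understood. Weak convergence methods give existence and approximation results [18], and piecewise constant policies have explicit error bounds [14, 16]. Under partial information, Fleming and Pardoux [9] proved existence among wide-sense admissible policies. Convergent discrete-time and finite models are constructed in [7, 20].

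For teams, the main tool has been a change of measure that makes the observations exogenous. It is due to Witsenhausen [27] in discrete time, where it supports a large theory of existence and approximation [25, 26]. Charalambous and Ahmed developed it in continuous time [4, 5]. Agents with uncoupled dynamics are treated in [13]. Our starting point is the work of Pradhan and Yüksel [24]. They consider agents with private sensors or private local states, and show that the value $V_h$ of the problem sampled with period $h$ tends to the continuous-time value $V$.

The numbers $V_h$ are only upper bounds for $V$, so their convergence does not tell a designer when to stop refining the grid. Signaling makes this a real difficulty. Rapidly oscillating actions can carry information, and their Young limit loses it (Remark 2.1). When a sensor is shared, several agents can also react to the same fine details of its noise. Section 6 shows that these effects together can yield a fixed gain at arbitrarily high sampling rates. To our knowledge, neither uniform approximation nor computability of $V$ has been established for general sharing patterns with signaling.

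Our method replaces the information constraints by a symmetry. We copy each source of randomness infinitely often and run the system on every combination of copies. A central controller sees everything, but the action of an agent is indexed only by the copies of the sources which that agent reads. This requirement is convex and survives weak limits.

Several ingredients come from elsewhere. Copying sources is the inflation method of causal inference [22], and it is related to the subsampling of free games [1] and to the limit theory of mean field control [19]. Lemmas 3.2 and 3.3 are forms of the Aldous–Hoover theory [3, 12, 15], and we include their proofs. Transferring a coloring from a limit object to its approximants is the idea behind nondeterministic property testing [21]. The white noise form of relaxed controls goes back to [8]. The new steps are a time discretization that is accurate for all copies at once (Lemmas 3.4 and 4.1) and its causal realization by decentralized sampled policies (Lemma 4.2).

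**Contributions and Main Results.** Items (i)–(iii) hold for every sharing pattern. They assume bounded Lipschitz coefficients, compact action sets, a bounded initial state and independent initial data.

(i) We introduce exchangeable relaxed policies. Theorem 4.3 shows that an optimal one exists and that its cost is $V$. It also gives fully observed, finite-dimensional problems whose values converge to $V$ from below.

(ii) Theorem 4.4 gives $0\le V_h-V\le\varpi(h)$ with $\varpi(h)\to0$. The function $\varpi$ depends on neither the laws of the initial data nor the measurable map that produces the initial state from them.

(iii) For finite action sets, computable coefficients and a deterministic initial state, Theorem 5.1 computes $V$ and a near optimal sampled policy to any prescribed accuracy.

(iv) Theorem 6.1 shows that uniformity and computability both fail for dependent initial data, already with two agents and one shared sensor.

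### Notation

- $[d]=\{1,\dots,d\}$.
- $\mathcal P(E)$ is the space of probability measures on $E$, with the weak topology.
- Countable products carry the product topology.
- $C$ denotes a constant that depends only on the horizon, the dimensions and the bound $\Lambda$ below.

## 2. Decentralized Model with Shared Information

### 2.1. Model with exogenous sources

There are $N$ agents and $d$ *sources*. Source $j$ is a pair $(\xi^j,W^j)$, where the *initial datum* $\xi^j$ takes values in a standard Borel space and $W^j$ is a real Brownian motion. The $W^j$ are independent of each other and of $\xi=(\xi^1,\dots,\xi^d)$. Agent $i$ reads the sources in a set $S_i\subset[d]$. These sets are arbitrary, and a source may be read by nobody.

The state $X_t\in\mathbb R^p$ and the cost are

$$dX_t=b(X_t,U_t)\,dt+\sum_{j=1}^d\sigma_j(X_t,U_t)\,dW^j_t,\qquad X_0=F(\xi),\qquad J(U)=\mathbb E\,\Psi(X_T),\tag{2.1}$$

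where $U_t=(U^1_t,\dots,U^N_t)\in\mathbb U=\prod_i\mathbb U^i$. We call the law of $\xi$ together with the Borel map $F$ an *initial structure*. We impose the following conditions.

**(A1)** *Boundedness and Lipschitz continuity:* Each $\mathbb U^i$ is a compact metric space, and $\rho$ is the maximum metric on $\mathbb U$. The functions $b,\sigma_j,\Psi$ are bounded by $\Lambda$ and $\Lambda$-Lipschitz, and $|F|\le\Lambda$.

**(A2)** *Independent initial data:* The variables $\xi^1,\dots,\xi^d$ are independent.

A policy is *admissible* if each $U^i$ is progressively measurable for the filtration generated by $(\xi^j,W^j_{[0,t]})_{j\in S_i}$. Let $h=T/n$. A policy is *$h$-sampled* if, on $[kh,(k+1)h)$, each $U^i$ is a time-independent Borel function of $(\xi^j,W^j_h,\dots,W^j_{kh})_{j\in S_i}$. The infima of $J$ over these two classes are $V$ and $V_h$.

We use three standard facts under (A1). The first follows by conditioning, and the others follow from the Itô isometry and Gronwall's inequality.

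**(F1)** Giving all agents a random variable independent of the sources lowers neither $V$ nor $V_h$.

**(F2)** $J$ is continuous in $U$ for convergence in measure on $[0,T]\times\Omega$. It is continuous in $(b,\sigma,\Psi)$ for locally uniform convergence, uniformly over policies and initial structures.

**(F3)** Freezing the state argument of the coefficients on a partition of mesh $\delta$ changes $X_T$ by at most $C\sqrt\delta$ in $L^2$.

Dyadic sampled policies are dense for convergence in measure. Hence $V_h\downarrow V$ along $h=T2^{-q}$, with or without (A2).

### 2.2. Shared sensors and signaling, by measure transformation

Let $d_0\le d$ and $S_i\subset[d_0]$. Consider a hidden state $Z$ and sensors $Y^1,\dots,Y^{d_0}$:

$$\begin{aligned}dZ_t&=f(Z_t,Y_t,U_t)\,dt+\sum_{j>d_0}s_j(Z_t,Y_t,U_t)\,dB^j_t,\\ dY^j_t&=g^j(Z_t,Y_t,U_t)\,dt+dB^j_t,\qquad j\le d_0.\end{aligned}\tag{2.2}$$

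Here $B$ is a standard Brownian motion, $Y_0=0$, and $Z_0$ is a bounded function of $\xi$. Agent $i$ observes $(\xi^j,Y^j)_{j\in S_i}$. The cost is

$$\mathbb E\Big[\int_0^Tc(Z_t,Y_t,U_t)\,dt+c_T(Z_T,Y_T)\Big],$$

and all coefficients are bounded and Lipschitz.

As in [24], solutions are defined by Girsanov's theorem. Under the reference measure, $W=(Y,(B^j)_{j>d_0})$ is a Brownian motion, and the physical measure has density $D_T$, where

$$d\log D_t=\sum_{j\le d_0}g^j\,dW^j_t-\tfrac12\sum_{j\le d_0}(g^j)^2\,dt .$$

Thus $X=(Z,Y,\log D,\int_0^\cdot c\,dt)$ solves an equation of the form (2.1), with terminal cost $D_T(\int_0^Tc\,dt+c_T)$.

The second moment of $D_T$ is bounded uniformly over all policies, including the relaxed ones below. Replacing $D_T$ by $D_T\wedge R$ therefore changes every cost by at most $C/R$, with $C$ explicit. The truncated cost can be written as a bounded Lipschitz function of $X_T$. Consequently **Theorems 4.3, 4.4 and 5.1 hold for (2.2)**, with sampled policies using the samples of $Y$.

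For Lipschitz data, (2.2) contains the partially observed and local measurement models of [24]. It also contains their coupled local state model when the diffusion matrices are constant.

**Remark 2.1.** The Young topology is too coarse for controlled sensors. Take $g(u)=u\in\{-1,1\}$ and let $U^r$ be the $r$-th Rademacher function of time. The Young limit has mean drift zero, and hence density $1$. But the densities $\exp(\int_0^TU^r\,dW-T/2)$ all have the same nondegenerate law. So the $L^1$ continuity stated in [24, Lemma 2.5] fails along chattering sequences, and we do not use it.

## 3. Exchangeable Relaxed Policies

### 3.1. Arrays

A *vertex* is a pair $v=(j,k)\in[d]\times\mathbb Z$. It stands for copy $k$ of source $j$, and $j$ is its *sort*. An *index* is a set of vertices containing at most one vertex of each sort. Its *type* is the set of sorts that occur in it. Indices of type $[d]$ are called *full* and are written $\kappa=\{\kappa_1,\dots,\kappa_d\}$.

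An *array* $H=(H_\alpha)$ has one entry for each index. The entry lies in a Polish space, possibly a single point, that depends only on the type.

A *state array* is $x=(x_\kappa)$, with $x_\kappa\in\mathbb R^p$ for each full index. An *action array* is

$$u=(u^i_\alpha:\ i\le N,\ \alpha\text{ of type }S_i),\qquad u^i_\alpha\in\mathbb U^i .$$

Action arrays form a compact metrizable space $\mathbb A$. We write $u_\kappa=(u^i_{\kappa|S_i})_{i\le N}\in\mathbb U$, where $\kappa|S_i=\{\kappa_j:j\in S_i\}$.

For a sort-preserving map $\pi$ of the vertices, put $H\circ\pi=(H_{\pi(\alpha)})_\alpha$. For a measure $m$ on $\mathbb A$ or on $[0,T]\times\mathbb A$, let $m\circ\pi$ be its image under $u\mapsto u\circ\pi$. A random object is *exchangeable* if its law is invariant under all sort-preserving bijections. By relabeling, exchangeable laws on all vertices correspond bijectively to exchangeable laws on the vertices with $k\ge1$.

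Let $\pi_K$ send each vertex, independently of everything else, to a uniformly chosen vertex of the same sort with $k\in[K]$. Then $H\circ\pi_K$ is always exchangeable. On any fixed finite set of vertices, $\pi_K$ is injective with probability $1-O(1/K)$.

Under (A2), attach to each vertex $v$ of sort $j$ an independent copy $(\xi_v,W_v)$ of source $j$. The *array law* of the initial structure is the law of $(F(\xi_{\kappa_1},\dots,\xi_{\kappa_d}))_\kappa$.

### 3.2. Relaxed policies and centralized problems

Suppose that $X_\kappa$ solves (2.1) with the sources in $\kappa$ and the actions $u_\kappa$. The state array then has covariance coefficients

$$a_{\kappa\kappa'}(x,u)=\sum_{j:\ \kappa_j=\kappa'_j}\sigma_j(x_\kappa,u_\kappa)\,\sigma_j(x_{\kappa'},u_{\kappa'})^{\mathsf T}.$$

Let $\mathscr L_u$ be the diffusion generator with drift $(b(x_\kappa,u_\kappa))_\kappa$ and covariance $(a_{\kappa\kappa'}(x,u))_{\kappa,\kappa'}$. It acts on smooth functions of finitely many coordinates.

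An **exchangeable relaxed policy** is the law $\mathbf P$ of an exchangeable pair $(X,m)$ with the following properties.

- $X$ is an array of continuous paths with $|X_\kappa(0)|\le\Lambda$.
- $m$ is a random measure on $[0,T]\times\mathbb A$ with Lebesgue time marginal.
- For each smooth, compactly supported function $f$ of finitely many coordinates,
$$f(X(t))-\int_{[0,t]\times\mathbb A}\mathscr L_uf(X(s))\,m(ds,du)\tag{3.1}$$
is a martingale in the filtration generated by $(X,m)$.

Its cost is $J(\mathbf P)=\mathbf E\,\Psi(X_\kappa(T))$. Let $\mathfrak R$ be the set of these laws, and let $\mathfrak R(\mu)$ be the subset in which $X(0)$ has law $\mu$. Both sets are convex. Under (A2), running an admissible policy on every combination of copies gives an element of $\mathfrak R(\mu)$ with the same cost, where $\mu$ is the array law.

The *$K$-th centralized problem* uses only the vertices with $k\in[K]$. One controller observes all their sources and chooses all the actions $u^i_\alpha(t)$. It minimizes $K^{-d}\sum_\kappa\mathbb E\,\Psi(X_\kappa(T))$. Call its value $V^{(K)}$. Copying an admissible policy shows that $V^{(K)}\le V$.

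**Lemma 3.1.** *Suppose that (A1) holds. Then $\mathfrak R$ is compact and $J$ is continuous on it. If (A2) also holds and $\mu$ is the array law, then $\liminf_KV^{(K)}\ge\min_{\mathfrak R(\mu)}J$.*

**Proof.** Boundedness of the coefficients gives $\mathbf E|X_\kappa(t)-X_\kappa(s)|^4\le C|t-s|^2$. Since $m$ takes values in a compact space, $\mathfrak R$ is tight. The expression (3.1) is a bounded continuous function of $(X,m)$, and the martingale property can be tested against bounded continuous functions of the past. It therefore passes to weak limits, as does exchangeability. Continuity of $J$ is clear.

For the last claim, take a $1/K$-optimal control $u(\cdot)$ of the $K$-th centralized problem. Put $m=dt\,\delta_{u(t)}$ and compose $(X,m)$ with $\pi_K$. The resulting laws are exchangeable and tight, and their costs equal the centralized costs.

Conditionally on $\pi_K$, Itô's formula makes (3.1) a martingale whenever $\pi_K$ is injective on the vertices used by $f$. Likewise, finitely many initial entries have their law under $\mu$ whenever $\pi_K$ is injective on their vertices. Hence every limit point belongs to $\mathfrak R(\mu)$. ⋄

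### 3.3. Coding by independent variables

Call the vertices with $k\le0$ *pivots*, and let $P$ be their set. An index is *positive* if it contains no pivot. For positive $\alpha$, define the *shell*

$$H^\alpha=(H_\gamma:\ \gamma\setminus P=\alpha).$$

Put $H^{<\alpha}=(H^\beta)_{\beta\subsetneq\alpha}$ and $H^{\le\alpha}=(H^\beta)_{\beta\subset\alpha}$. We identify the spaces of these objects for indices of the same type.

Let $\theta=(\theta_\alpha)$ consist of independent uniform variables on $[0,1]$, one for each positive index, including $\emptyset$. Write $(\Theta,d\theta)$ for their probability space and $\theta_{\le\alpha}=(\theta_\beta)_{\beta\subset\alpha}$.

**Lemma 3.2.** *Let $(H,U)$ be an exchangeable pair of arrays and let $\alpha$ be positive. Given $H^{<\alpha}$, the shell $H^\alpha$ is conditionally independent of $(H^\beta,U^\beta)_{\beta\not\supset\alpha}$.*

**Proof.** See the Appendix. ⋄

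The next lemma says that any exchangeable way of adding entries to an array can be carried out locally, once pivots are available.

**Lemma 3.3.** *Let $(H,U)$ be an exchangeable pair of arrays, and let $\theta$ be independent of $H$. There are Borel maps $Q_A$, one for each type, such that the recursion*

$$\tilde U^\alpha=Q_A(H^{\le\alpha},\tilde U^{<\alpha},\theta_\alpha),\qquad\alpha\text{ positive of type }A,\tag{3.2}$$

*gives $(H,\tilde U)\overset{d}{=}(H,U)$. In particular, $\tilde U_\alpha=f_A(H^{\le\alpha},\theta_{\le\alpha})$ for positive $\alpha$, with $f_A$ Borel.*

**Proof.** Choose $Q_A$ to generate, from one uniform variable, the conditional law of $U^\alpha$ given $(H^{\le\alpha},U^{<\alpha})$. By exchangeability this kernel depends only on the type.

Enumerate the positive indices so that each comes after its proper subsets. No index preceding $\alpha$ then contains $\alpha$. Suppose that the two pairs agree in law on the shells preceding $\alpha$.

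By Lemma 3.2, the law of $H^\alpha$ given the earlier shells of $(H,U)$ is its law given $H^{<\alpha}$. The same holds for $(H,\tilde U)$, because the earlier shells of $\tilde U$ are functions of the earlier shells of $H$ and of independent variables.

Next apply Lemma 3.2 with the pair $(H,U)$ in the role of $H$. It shows that the law of $U^\alpha$, given $H^\alpha$ and all earlier shells, is the kernel generated by $Q_A$. For $\tilde U^\alpha$ this holds by construction. Induction completes the proof. ⋄

We also need to sample from a random measure on $\mathbb A$ in a way that treats all copies alike.

**Lemma 3.4.** *There is a Borel map $\Phi:\mathcal P(\mathbb A)\times\Theta\to\mathbb A$ with the following properties.*

*(i) For positive full $\kappa$, the value $\Phi(\nu,\theta)_\kappa$ is a function of $\theta_{\le\kappa}$ and of the $\nu$-law of $u^{\le\kappa}$. This function does not depend on $\kappa$.*

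*(ii) If $m$ is an exchangeable random element of $\mathcal P(\mathbb A)$, then almost surely $\Phi(m,\cdot)$ has law $m$ under $d\theta$.*

**Proof.** Disintegrations on Polish spaces can be chosen jointly Borel in the measure and the conditioning variable. Fix one such choice for each type. Define the shells of $\Phi(\nu,\theta)$ recursively, using $\theta_\alpha$ to generate the $\nu$-conditional law of $u^\alpha$ given $u^{<\alpha}$. This gives (i).

With the enumeration used above, $\Phi(\nu,\cdot)$ has law $\nu$ provided that, for every positive $\alpha$,

$$u^\alpha\text{ and }(u^\beta)_{\beta\not\supset\alpha}\text{ are conditionally independent given }u^{<\alpha}\text{ under }\nu.\tag{3.3}$$

It remains to verify (3.3) for almost every realization of $m$. These realizations need not be exchangeable themselves.

Given $m$, draw independent samples $U,U(1),U(2),\dots$ from $m$, and set $H_\alpha=(U(\ell)_\alpha)_{\ell\ge1}$. Then $(H,U)$ is exchangeable. By the law of large numbers $H$ determines $m$, so $m$ is the conditional law of $U$ given $H$. By Lemma 3.3 it is also the conditional law of $\tilde U$ given $H$. This law satisfies (3.3), because in (3.2) the variable $\theta_\alpha$ affects no shell $\tilde U^\beta$ with $\beta\not\supset\alpha$. ⋄

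## 4. Existence and Uniform Near Optimality of Sampled Policies

### 4.1. Reduction to finitely many stages

For a state array $x$ and $\nu\in\mathcal P(\mathbb A)$, let $\Gamma_\delta(x,\nu)$ be the Gaussian law on state arrays with means and covariances

$$x_\kappa+\delta\int b(x_\kappa,u_\kappa)\,\nu(du),\qquad\delta\int a_{\kappa\kappa'}(x,u)\,\nu(du).$$

It is weakly continuous in $(\delta,x,\nu)$.

Fix a partition $0=t_0<\dots<t_q=T$ and put $\delta_k=t_{k+1}-t_k$. A *chain* is a sequence of laws $\mu_0,\dots,\mu_q$ of state arrays with the following property. For each $k<q$ there is an exchangeable pair $(X,m)$, with $X\sim\mu_k$ and $m$ a random element of $\mathcal P(\mathbb A)$, such that

$$\mu_{k+1}=\mathbb E\,\Gamma_{\delta_k}(X,m).\tag{4.1}$$

The cost of the chain is $\int\Psi(x_\kappa)\,\mu_q(dx)$.

**Lemma 4.1.** *Suppose that (A1) holds. Let $\mathbf P\in\mathfrak R(\mu)$ and $\varepsilon>0$. There is a chain with $\mu_0=\mu$, mesh at most $\varepsilon$, and cost at most $J(\mathbf P)+\varepsilon$.*

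**Proof.** *Step 1: a white noise representation.* Let $m_t$ be the weak limit of $l\,m([t-1/l,t]\times\cdot)$ as the integer $l$ tends to infinity. If $t=0$ or the limit does not exist, let $m_t$ be the point mass at a fixed array whose entries $u^i_\alpha$ do not depend on $\alpha$. This defines a predictable disintegration of $m$, and the process $(m_t)$ is exchangeable.

Put $\varphi_t(\theta)=\Phi(m_t,\theta)$. By Lemma 3.4, for each $t$ the law of $\varphi_t(\cdot)$ is almost surely $m_t$.

From now on $\kappa$ is positive. By (3.1), the process $X_\kappa$ has drift $\int b(X_\kappa(t),\varphi_t(\theta)_\kappa)\,d\theta$, and the martingale parts satisfy

$$d\langle M_\kappa,M_{\kappa'}\rangle_t=\int a_{\kappa\kappa'}(X(t),\varphi_t(\theta))\,d\theta\,dt .$$

We use the following representation theorem [6, Theorem 8.2]. Suppose that a continuous square-integrable martingale in a separable Hilbert space starts at zero and has quadratic variation $\int GG^*dt$, with $G$ predictable and Hilbert–Schmidt. Then, on an extension of the filtered space, it equals $\int G\,d\mathbb W$ for a cylindrical Brownian motion $\mathbb W$.

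Apply this to $(c_\kappa M_\kappa)_\kappa$, with positive square-summable weights $c_\kappa$ and noise space $\bigoplus_vL^2(\Theta)$. We obtain independent white noises $\mathbb W_v$ on $[0,T]\times\Theta$ such that

$$M_\kappa(t)=\sum_j\int_0^t\!\!\int_\Theta\sigma_j(X_\kappa(s),\varphi_s(\theta)_\kappa)\,\mathbb W_{\kappa_j}(ds,d\theta).$$

*Step 2: one partition for all copies.* Define

$$\Delta(s,t)=\mathbf E\int\rho\big(\varphi_s(\theta)_\kappa,\varphi_t(\theta)_\kappa\big)^2\,d\theta .$$

By Lemma 3.4(i) and exchangeability, **$\Delta$ does not depend on $\kappa$**. Continuity of translations in $L^2$ gives $\int_r^T\Delta(s,s-r)\,ds\to0$ as $r\downarrow0$.

Form a partition of $[0,T]$ from a grid of spacing $\delta$ with a uniformly random shift. Then the quantity

$$\eta=\sum_k\int_{t_k}^{t_{k+1}}\Delta(s,t_k)\,ds$$

has mean at most

$$\delta\operatorname{diam}(\mathbb U)^2+\sup_{r\le\delta}\int_r^T\Delta(s,s-r)\,ds .$$

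We can therefore fix a deterministic partition for which $\delta+\eta$ is as small as we wish.

Set $\tilde X(0)=X(0)$ and

$$\begin{aligned}\tilde X_\kappa(k+1)=\tilde X_\kappa(k)&+\delta_k\int b(\tilde X_\kappa(k),\varphi_{t_k}(\theta)_\kappa)\,d\theta\\&+\sum_j\int_{t_k}^{t_{k+1}}\!\!\int_\Theta\sigma_j(\tilde X_\kappa(k),\varphi_{t_k}(\theta)_\kappa)\,\mathbb W_{\kappa_j}(ds,d\theta).\end{aligned}$$

The Itô isometry and Gronwall's inequality yield

$$\sup_\kappa\mathbf E\,|X_\kappa(T)-\tilde X_\kappa(q)|^2\le C(\delta+\eta).\tag{4.2}$$

Given the past at time $t_k$, the array $\tilde X(k+1)$ has law $\Gamma_{\delta_k}(\tilde X(k),m_{t_k})$ on the positive indices.

*Step 3: symmetrization.* Compose all the $\tilde X(k)$ and $m_{t_k}$ with $\pi_K$. The entries have uniformly bounded second moments, so a subsequence converges in law as $K\to\infty$. Let $\mu_k$ be the law of the $k$-th limiting state array.

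Since $X(0)$ is exchangeable, $\mu_0=\mu$. Tested against a bounded continuous function of finitely many entries, (4.1) holds before the limit with error $O(1/K)$. By continuity of $\Gamma$, it holds exactly in the limit. By (4.2), the cost of this chain is at most $J(\mathbf P)+C\sqrt{\delta+\eta}$. ⋄

### 4.2. Realization by decentralized sampled policies

In the next proof the pivots become copies of the sources simulated from common randomness. An agent can compute any copy of the state that is driven by pivots and by the real sources it reads.

**Lemma 4.2.** *Suppose that (A1) holds, and let $\mathbf P\in\mathfrak R(\mu)$. Consider initial structures $\mathcal I_r$ that satisfy (A2) and whose array laws converge to $\mu$. Then, for any sampling periods $h_r\to0$,*

$$\limsup_{r\to\infty}V_{h_r}(\mathcal I_r)\le J(\mathbf P).$$

**Proof.** Take a chain from Lemma 4.1. Write $\lceil t\rceil$ for the first point of the $h_r$-grid that is at least $t$.

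*Step 1: schemes.* Attach to the vertices independent copies of the sources of $\mathcal I_r$. Attach to the indices auxiliary variables $\zeta_\beta$ that are independent of each other and of the sources. The law of $\zeta_\beta$ may be chosen freely on a standard Borel space, but it must depend only on the type of $\beta$.

An *$r$-scheme up to stage $k$* specifies an action array $U(s)$ on each grid interval in $[0,\lceil t_k\rceil)$. Its entry $U^i_\alpha(s)$ must be a Borel function of

$$(\xi_v)_{v\in\alpha},\qquad\text{the grid samples of }(W_v)_{v\in\alpha}\text{ up to time }s,\qquad(\zeta_\beta)_{\beta\subset\alpha}.\tag{4.3}$$

This function may depend on $i$ and on the interval, but not on $\alpha$.

The scheme has a computed state, given by $\hat X_\kappa(0)=F_r(\xi_{\kappa_1},\dots,\xi_{\kappa_d})$ and

$$\hat X_\kappa(l+1)=\hat X_\kappa(l)+\int_{\lceil t_l\rceil}^{\lceil t_{l+1}\rceil}\Big(b(\hat X_\kappa(l),U_\kappa(s))\,ds+\sum_j\sigma_j(\hat X_\kappa(l),U_\kappa(s))\,dW_{\kappa_j}(s)\Big).$$

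Thus $\hat X_\kappa(k)$ is a function of the variables (4.3), with $\alpha=\kappa$ and $s=\lceil t_k\rceil$.

Call a law *attainable at stage $k$* if it is the limit, as $r\to\infty$, of the laws of $\hat X(k)$ for some sequence of $r$-schemes. By a diagonal argument, the attainable laws form a closed set. The law $\mu_0$ is attainable at stage $0$ by hypothesis.

*Step 2: choosing the next actions.* Suppose that $\mu_k$ is attainable at stage $k$, and let $(X,m)$ be the pair in (4.1). Fix $L\ge1$. Given $(X,m)$, draw independent samples $U(1),\dots,U(L)$ from $m$.

Apply Lemma 3.3 with $H=X$. It gives Borel maps $f^i$ with values in $(\mathbb U^i)^L$ such that the entries $f^i(X^{\le\alpha},\theta_{\le\alpha})$ reproduce, on the positive indices, the joint law of $X$ and the $L$ samples. Approximate $f^i$ in probability by a finitely valued map $\bar f^i$ that is continuous almost everywhere for the law of $(X^{\le\alpha},\theta_{\le\alpha})$. This is possible because continuity sets are dense in the Borel sets under any probability measure on a Polish space.

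Take schemes that attain $\mu_k$. With a fresh copy of $\theta$, put

$$(\hat U^i_\alpha(1),\dots,\hat U^i_\alpha(L))=\bar f^i\big(\hat X(k)^{\le\alpha},\theta_{\le\alpha}\big),\qquad\alpha\text{ positive of type }S_i .$$

Divide $[t_k,t_{k+1}]$ into $L$ equal parts and round their endpoints up to the grid. Use $\hat U(\ell)$ on the $\ell$-th part.

This extends the scheme to stage $k+1$ on the positive vertices. Indeed, $\hat X(k)^{\le\alpha}$ uses only the sources in $P\cup\alpha$ and the variables $\zeta_\gamma$ with $\gamma\setminus P\subset\alpha$. For positive $\beta$, define the new auxiliary variable to consist of $\theta_\beta$ and all $\zeta_\gamma$ with $\gamma\setminus P=\beta$. For $\beta=\emptyset$, include the pivot sources as well.

The new variables are independent of each other and of the positive sources, and their laws depend only on the type. Both the old and the new actions have the form (4.3) in terms of them. Relabeling the positive copies by $\mathbb Z$ gives a scheme on all vertices.

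*Step 3: passing to the limit.* Let $\bar U$ have the entries $\bar f^i(X^{\le\alpha},\theta_{\le\alpha})$. By the continuous mapping theorem, $(\hat X(k),\hat U)$ converges in law to $(X,\bar U)$ on the positive indices.

The Brownian increments after $\lceil t_k\rceil$ are independent of $(\hat X(k),\hat U)$, and the lengths of the $L$ parts tend to $\delta_k/L$. Hence the law

$$\mathbb E\,\Gamma_{\delta_k}\Big(X,\frac1L\sum_{\ell=1}^L\delta_{\bar U(\ell)}\Big),$$

read on the positive indices, is attainable at stage $k+1$. Let $\bar f^i\to f^i$, and then let $L\to\infty$. Continuity of $\Gamma$, the law of large numbers and closedness show that $\mu_{k+1}$ is attainable.

*Step 4: the cost.* By induction, $\mu_q$ is attainable. Restrict the corresponding schemes to one full index. By (4.3), we obtain $h_r$-sampled policies with independent randomization. By (F3), their true terminal states are within $C\sqrt{\varepsilon+h_r}$ of $\hat X_\kappa(q)$ in $L^2$. By (F1),

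$$\limsup_rV_{h_r}(\mathcal I_r)\le J(\mathbf P)+\varepsilon+C\sqrt\varepsilon .$$

Since $\varepsilon$ is arbitrary, the lemma follows. ⋄

### 4.3. Main theorems

**Theorem 4.3.** *Suppose that (A1) and (A2) hold, and let $\mu$ be the array law. For every sharing pattern:*

*(i) There is an optimal policy in $\mathfrak R(\mu)$, and its cost is $V$.*

*(ii) For all $K$ and $h$ we have $V^{(K)}\le V\le V_h$, and*

$$\lim_{K\to\infty}V^{(K)}=V=\lim_{h\to0}V_h .$$

**Proof.** By Lemma 3.1, $J$ attains its minimum $V^*$ on the nonempty compact set $\mathfrak R(\mu)$. Apply Lemma 4.2 with a constant sequence of initial structures, and then Lemma 3.1:

$$V\le\liminf_{h\to0}V_h\le\limsup_{h\to0}V_h\le V^*\le\liminf_KV^{(K)}\le\limsup_KV^{(K)}\le V .$$

All these quantities are therefore equal. ⋄

**Theorem 4.4.** *Fix $T,\Lambda,p,d,N$ and the action sets. There is a function $\varpi$ with $\varpi(h)\to0$ as $h\to0$ such that*

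$$0\le V_h-V\le\varpi(h)$$

*for all sharing patterns, coefficients and initial structures that satisfy (A1) and (A2).*

**Proof.** Otherwise there are problems and periods $h_r\to0$ whose losses are at least some $\varepsilon>0$. Pass to a subsequence along which the pattern is constant and, by the Arzelà–Ascoli theorem, the coefficients converge locally uniformly. By (F2) we may replace the coefficients by their limit. The losses are then at least $\varepsilon/2$ for large $r$.

Let $\mathcal I_r$ be the initial structures. Copy a $1/r$-optimal admissible policy for $\mathcal I_r$ to obtain $\mathbf P_r\in\mathfrak R$. By Lemma 3.1, we may assume that $\mathbf P_r\to\mathbf P\in\mathfrak R$. The array laws then converge to the initial law under $\mathbf P$, and $V(\mathcal I_r)\to J(\mathbf P)$. Lemma 4.2 gives

$$\limsup_r\big(V_{h_r}(\mathcal I_r)-V(\mathcal I_r)\big)\le0,$$

which is a contradiction. ⋄

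**Remark 4.1.** Theorem 4.4 extends to any family of laws of $\xi$ whose densities $\varrho$ with respect to product laws are uniformly integrable. Work under the product law, add $\varrho\wedge R$ as a constant state coordinate, and multiply the terminal cost by it. This changes all costs by at most $\Lambda\,\mathbb E(\varrho-R)^+$, and the theorem applies for each fixed $R$.

## 5. Computation of Near Optimal Policies

A *table policy* is a sampled policy in which each action is constant on the cells of a finite rational grid in the space of the agent's samples. A function is *computable* if a program evaluates it at rational arguments to any requested accuracy.

**Theorem 5.1.** *Suppose that (A1) holds with rational $T$ and $\Lambda$. Suppose that the action sets are finite, the coefficients $b,\sigma_j,\Psi$ are computable, the initial data are trivial, and $X_0=x_0\in\mathbb Q^p$. There is an algorithm that takes these data, the sharing pattern and a rational $\varepsilon>0$, and returns a period $h$, an $h$-sampled table policy $U$ and a rational $v$ such that*

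$$v\le V\le J(U)\le v+\varepsilon .$$

**Proof.** Multiply $b$ and $\sigma_j$ by a Lipschitz cutoff that equals $1$ on a large cube and vanishes outside a slightly larger cube $\mathcal Q$. Doob's inequality gives an explicit size for which every cost changes by at most $\varepsilon/4$. The state now stays in $\mathcal Q$. It suffices to solve this modified problem to accuracy $\varepsilon/2$.

*Upper bounds.* Table policies can be enumerated. The cost of each is computable, by the explicit estimate (F3) on finer grids and finite-dimensional Gaussian integration. They are dense among sampled policies for convergence in measure. Hence their costs have infimum $V$.

*Lower bounds.* A *certificate* is an integer $K$ together with a rational polynomial $\psi(t,x)$, where $x=(x_\kappa)$ is the state of the $K$-th centralized problem. We require

$$\partial_t\psi+\mathscr L_u\psi>0,\qquad\psi(T,x)<K^{-d}\sum_\kappa\Psi(x_\kappa)\tag{5.1}$$

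for all $t\in[0,T]$, all $x\in\mathcal Q^{K^d}$ and each of the finitely many action arrays $u$ of that problem.

These are strict inequalities between computable Lipschitz functions on a compact box. When true, they can be verified in finite time, so the certificates can be enumerated. Let $\mathbf x_0$ be the array with all entries equal to $x_0$. By Itô's formula, every certificate satisfies

$$\psi(0,\mathbf x_0)\le V^{(K)}\le V .$$

We use the following result of Krylov [17, Theorem 2.1]; see also [10]. Consider a fully observed control problem with bounded Lipschitz coefficients and terminal cost, with no nondegeneracy assumed. For each $\eta>0$, its value function is uniformly within $\eta$ of a $C^{1,2}$ function $\psi_0$ satisfying $\partial_t\psi_0+\mathscr L_u\psi_0\ge0$ for all actions.

The function $\psi_0-2\eta-\eta(T-t)$ satisfies (5.1). So does every rational polynomial that is sufficiently close to it in $C^{1,2}$ on the box. Thus the lower bounds for a given $K$ have supremum $V^{(K)}$. By Theorem 4.3, their supremum over all $K$ is $V$.

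Run the two enumerations in parallel, and stop when a verified upper bound and a verified lower bound are within $\varepsilon/2$. This happens after finitely many steps. ⋄

## 6. Dependent Initial Data

Take two agents with $\mathbb U^1=\mathbb U^2=\{-1,1\}$, a constant hidden sign $Z$, and $T=2$. Agent $i$ knows $\xi^i$, and both agents observe the sensor $Y$. The model is

$$dY_t=U^1_tU^2_t\,dt+dB_t,\qquad J(U)=-\mathbb E\int_0^2Z\,U^1_tU^2_t\,dt.\tag{6.1}$$

Only the law of $(Z,\xi^1,\xi^2)$ will vary. If $\xi^1$ and $\xi^2$ are independent, Theorem 4.4 applies through Section 2.2, however $Z$ depends on them. The Brownian motions attached to the private sources are then irrelevant, by (F1).

**Theorem 6.1.** *For the system (6.1), the following statements hold.*

*(i) For every $h=2/n$ there is a finitely supported initial law with $V_h-V\ge1/5$.*

*(ii) For every sequence $r_n\downarrow0$ there is an initial law with $V_{2/n}-V\ge r_n$ for all large $n$.*

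*(iii) There is an initial law, with $\xi^i\in\{0,1\}^{\mathbb N}$ and uniformly computable cylinder probabilities, for which $V_{2/n}$ is computable uniformly in $n$ and $V$ is not a computable real number.*

**Proof.** *Step 1: the initial laws.* Fix $M\ge1$. Let $Z\in\{\pm1\}$ and $w\in\{\pm1\}^M$ be independent and uniform. Given them, let $z_a$, for $a\in\{\pm1\}^M$, be independent signs with means

$$\tfrac12\sin\big(\langle w,a\rangle/\sqrt M\big).$$

Put $z=\big((Zw_l)_{l\le M},(z_a)_a\big)$. Let $\xi^1$ be an independent uniform sign vector of the same length. Let $\xi^2=\xi^1z$, multiplied coordinatewise. Call this law $\lambda_M$.

We claim that, for all functions $f_1,f_2$ bounded by $1$,

$$\big|\mathbb E[Zf_1(\xi^1)f_2(\xi^2)]\big|\le\frac1{2\sqrt M}.\tag{6.2}$$

Expanding in Walsh characters, the expectation equals $\sum_\chi\hat f_1(\chi)\hat f_2(\chi)\,\mathbb E[Z\chi(z)]$. By the Cauchy–Schwarz inequality and Parseval's identity, its modulus is at most $\max_\chi|\mathbb E[Z\chi(z)]|$.

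Write $\chi(z)=\prod_{l\in I}Zw_l\prod_{a\in\mathcal A}z_a$. Then $\mathbb E[Z\chi(z)]$ vanishes if $|I|$ is even. If $|I|$ is odd, it equals

$$2^{-|\mathcal A|}\,\mathbb E\Big[\prod_{l\in I}w_l\prod_{a\in\mathcal A}\sin\big(\langle w,a\rangle/\sqrt M\big)\Big].$$

Flipping one $w_l$ with $l\in I$ reverses the first product and changes the second by at most $2|\mathcal A|/\sqrt M$. The modulus is therefore at most $2^{-|\mathcal A|}|\mathcal A|/\sqrt M$. This proves (6.2).

*Step 2: slow sampling.* Consider a policy with $n$ sampling intervals. Under the reference measure, $Y$ is a Brownian motion independent of the initial variables. With $\Delta_kY$ denoting its increments, the density is

$$D_T=\prod_{k<n}e^{-h/2}\big(\cosh\Delta_kY+U^1_{kh}U^2_{kh}\sinh\Delta_kY\big).$$

Fix the path $Y$ and expand the product. Then $D_TU^1_tU^2_t$ is a linear combination of functions $f_1(\xi^1)f_2(\xi^2)$ with $|f_i|\le1$. The absolute values of the coefficients sum to $\prod_ke^{|\Delta_kY|-h/2}$, whose mean is at most $2^n$. Constant actions have cost zero. Hence (6.2) gives

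$$-2^n/\sqrt M\le V_{2/n}(\lambda_M)\le0.\tag{6.3}$$

*Step 3: fast sampling.* Divide $[0,1]$ into $M$ equal intervals. On the $l$-th interval, agent $i$ plays coordinate $l$ of $\xi^i$. The sensor drift is then $Zw_l$, and the expected cost on $[0,1]$ is zero.

Let $a_l$ be the sign of the increment of $Y$ on that interval. Both agents know $a=(a_l)$ at time $1$. On $[1,2]$, agent $i$ plays coordinate $a$ of $\xi^i$, so the product of the actions is $z_a$.

The signs $Zw_la_l$ are independent, each with mean

$$\epsilon_M=\mathbb P(|G|\le M^{-1/2})\sim\sqrt{2/(\pi M)},$$

where $G$ is standard normal. Given $(Z,w)$, the vector $a$ is independent of the family $(z_{a'})_{a'}$. Therefore

$$\mathbb E[Zz_a]=\tfrac12\operatorname{Im}\big(\cos M^{-1/2}+i\epsilon_M\sin M^{-1/2}\big)^M\longrightarrow\tfrac12e^{-1/2}\sin\sqrt{2/\pi}>0.21 .$$

So $V(\lambda_M)\le-0.21$ for all $M$ at least some fixed $M_0$. With (6.3), this gives

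$$V_{2/n}(\lambda_M)-V(\lambda_M)\ge0.21-2^n/\sqrt M,\qquad M\ge M_0.\tag{6.4}$$

Part (i) follows.

*Step 4: mixtures.* Draw a label $e\ge1$ with probability $2^{-e}$, reveal it to both agents, and then use an initial law depending on $e$. The values $V$ and $V_h$ are the weighted sums of the values of the components. Every component has nonnegative sampling loss.

For (ii), choose increasing integers $n_e$ such that $r_n\le2^{-e}/10$ for $n\ge n_e$. Give label $e$ the law $\lambda_M$ with $M\ge\max(M_0,100\cdot4^{n_{e+1}})$. For $n_e\le n\le n_{e+1}$, this component alone contributes at least $2^{-e}/10$, by (6.4).

For (iii), enumerate the Turing machines.

- If machine $e$ halts at step $\tau$, use $\lambda_{M_0+\tau}$. Encode the datum of agent $i$ as the string $1^e0^{\tau+1}1$, followed by the bits of its sign vector and then by zeros.
- If machine $e$ never halts, let $Z$ be uniform and give both agents the string $1^e000\cdots$. All values of this component are zero.

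The probability of a cylinder can be computed by running finitely many machines for finitely many steps.

The numbers $V_{2/n}(\lambda_M)$ are computable by dynamic programming on the common samples, as in [23]. The state of this recursion is the finite vector of likelihoods indexed by $(\xi^1,\xi^2)$. Each step involves a Gaussian integral and a minimum over finitely many pairs of maps from private data to actions.

If machine $e$ has not halted by step $\tau$, then by (6.3) its component of $V_{2/n}$ lies in $[-2^n/\sqrt\tau,0]$. Hence $V_{2/n}$ is computable uniformly in $n$.

Suppose that $V$ were computable. Since $V_h\downarrow V$ along dyadic periods, for any $e$ we could find $n$ with $V_{2/n}-V<2^{-e}/10$. By (6.4), machine $e$ would then either halt within $100\cdot4^n$ steps or never halt. This would decide the halting problem. ⋄

**Remark 6.1.** Conditioning on a computable random variable can itself be noncomputable [2], and hiding halting times in distant digits follows that work. In Theorem 6.1(iii), however, every sampled policy has exact access to the initial data, and every sampled value is computable. The obstruction lies in the passage to continuous time.

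## 7. Conclusion

For bounded Lipschitz data and independent sources, we characterized the value of a continuous-time team by a martingale problem on exchangeable arrays. The characterization holds for all sharing patterns and permits signaling. It yields optimal relaxed policies and uniform convergence of sampled values. For finite actions, computable coefficients and a deterministic initial state, it also yields a terminating algorithm with a certificate of near optimality. With dependent initial data, one shared sensor can destroy both uniformity and computability.

Our proofs give neither an explicit modulus $\varpi$ nor a bound on the running time. We do not know whether $\varpi$ can be taken polynomial for every sharing pattern.

## 8. Appendix

**Proof of Lemma 3.2.** There is nothing to prove if $\alpha=\emptyset$. Otherwise, let $f$ be a bounded function of finitely many entries of $H^\alpha$, and put

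$$R=f-\mathbb E[f\mid H^{<\alpha}].$$

This is a bounded function of $H^{\le\alpha}$. For any positive index $\beta$ of the same type, let $R_\beta$ be the same function of $H^{\le\beta}$.

An index that does not contain $\alpha$ omits some $v\in\alpha$. By the monotone class theorem, it is enough to show that

$$\mathbb E\Big[R\prod_{v\in\alpha}g_v\Big]=0\tag{8.1}$$

whenever $|g_v|\le1$ and $g_v$ depends on finitely many entries of $(H,U)$ whose indices omit $v$.

**Step 1.** For each $v\in\alpha$, choose $n$ positive vertices of the same sort that occur neither in $\alpha$ nor in any of the $g_{v'}$. For $a\in[n]^\alpha$, replace each $v\in\alpha$ by its $a_v$-th new copy. This turns $R$ and $g_v$ into variables $R_a$ and $g_{v,a}$, where $g_{v,a}$ does not depend on $a_v$.

By exchangeability, the left side of (8.1) is the expectation of $\operatorname{avg}_aR_a\prod_vg_{v,a}$. Apply the Cauchy–Schwarz inequality once for each $v$, as in the box norm inequality [11], and then Jensen's inequality. We obtain

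$$\Big|\mathbb E\Big[R\prod_vg_v\Big]\Big|^{2^{|\alpha|}}\le\mathbb E\operatorname*{avg}_{a^0,a^1\in[n]^\alpha}\ \prod_{\epsilon\in\{0,1\}^\alpha}R_{a^\epsilon},$$

where $a^\epsilon_v=a^{\epsilon_v}_v$.

Let $\alpha'$ be a positive index of the same type that is disjoint from $\alpha$. Let $\alpha^\epsilon$ take its vertices from $\alpha$ where $\epsilon_v=0$, and from $\alpha'$ where $\epsilon_v=1$. As $n\to\infty$, the right side tends to

$$\mathbb E\Big[R\prod_{\epsilon\ne0}R_{\alpha^\epsilon}\Big].\tag{8.2}$$

**Step 2.** Define

$$\mathcal G=\sigma(H_\gamma:\gamma\subset P\cup\alpha,\ \gamma\not\supset\alpha),\qquad\mathcal G'=\sigma(H_\gamma:\gamma\subset P\cup\alpha'\cup\alpha,\ \gamma\not\supset\alpha).$$

Then $\mathcal G=\sigma(H^{<\alpha})\subset\mathcal G'$. Each $R_{\alpha^\epsilon}$ with $\epsilon\ne0$ is $\mathcal G'$-measurable.

There is a sort-preserving bijection of the vertices that maps $P$ onto $P\cup\alpha'$ and fixes both $\alpha$ and the finitely many pivots used by $f$. By exchangeability, $\mathbb E[f\mid\mathcal G]$ and $\mathbb E[f\mid\mathcal G']$ have the same $L^2$ norm. Since the two $\sigma$-fields are nested, these conditional expectations coincide.

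Thus $\mathbb E[R\mid\mathcal G']=0$. The expectation (8.2) vanishes, and (8.1) follows. ⋄
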